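# SHARP BOUNDS FOR "WHICHEVER COMES FIRST" REPLACEMENT POLICIES UNDER NONSTATIONARY DETERIORATION

Claude

*Autonomous unpublished manuscript*

When costs and transition probabilities worsen with both the state and the age of a system, the optimal replacement policy is, under the conditions of Benyamini and Yechiali, a control limit that falls with age. We ask how much is lost by using two numbers instead: replace at a fixed state or at a fixed age, whichever comes first. Under the same conditions, with nonnegative costs and a finite maximal life span, the best such policy has an average cost at most $\rho\approx2.476$ times the optimum, where $\rho$ is an explicit integral. If the state never improves by itself, the factor is $\pi^2/6$. Neither constant can be lowered.

We also show that a control limit with $k$ steps has a worst-case relative loss of exact order $1/k$. The upper bounds extend to the discounted cost when the purchase of the first system is included. The main tool is a failure rate inequality for a monotone Markov chain crossing a decreasing boundary.

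## 1. INTRODUCTION

Much of the appeal of control limit policies (CLPs) lies in their brevity. In the stationary models of Derman [4] and Kolesar [9], one number describes the optimal policy. Benyamini and Yechiali [2] let all costs and transition probabilities depend on the system's age, and gave conditions under which a CLP remains optimal. Their policy, however, is a staircase in the state-age plane, and it may have as many steps as there are states.

A simpler rule keeps one state limit and one age limit, and replaces the system as soon as either is reached. Rules of this type are standard in cumulative damage models (see Nakagawa [12]), where the usual problem is to optimize their parameters. Kao [7] studied state-dependent, age-dependent, and state-age-dependent rules in a semi-Markovian model. Lee, Gong, and Garcia [10] consider the computation of good monotone policies in general Markovian decision processes. We know of no earlier worst-case comparison between the two-number rule and the optimal staircase.

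In this paper we make that comparison for the replacement-only model of [2] and determine the worst case exactly. The loss is bounded independently of the number of states and the life span. This depends on the age part of the generalized increasing failure rate condition of [2], without which no such bound exists.

The analysis concerns first-passage times of stochastically monotone chains. From the lowest state, such times are new better than used (see Marshall and Shaked [11]). When the paths are increasing, they have an increasing failure rate average (IFRA), as shown by Brown and Chaganty [3] and extended by Shaked and Shanthikumar [13]. The IFRA property may fail when the state can improve. We prove an inequality that allows such improvement, as well as age-dependent transitions and a falling boundary.

Section 2 describes the model and reduces the comparison of costs to one of lifetimes. Section 3 contains the failure rate inequality. We derive the two bounds in Section 4 and show in Section 5 that they are sharp. Policies with several steps are treated in Section 6.

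## 2. THE MODEL AND RECTANGULAR POLICIES

We use the replacement-only model of [2]. The states are $0,\ldots,N$, and a new system has state $0$ and age $0$. A system in state $i$ at age $t-1$ is found in state $j$ at age $t$ with probability $P_{ij}(t)$. At $(i,t)$, one either operates for a period at cost $R_i(t)$, or pays $B_i(t)$ for a new system, which starts operating at once. Replacement is compulsory in state $N$ and at age $T^*$. We take $T^*$ finite; none of our bounds depends on it.

The words increasing and decreasing are meant weakly. Apart from nonnegativity, the following are Conditions 3.1–3.4 of [2].

**Condition 2.1:** $R_i(t)$ and $B_i(t)$ are nonnegative and increase in $i$ and $t$.

**Condition 2.2:** $R_i(t)\le B_i(t)+R_0(0)$ for $i<N$ and $t<T^*$.

**Condition 2.3:** For each $k$, $\sum_{j\ge k}P_{ij}(t)$ increases in $i$ and $t$.

**Condition 2.4:** $B_i(t)-R_i(t)$ decreases in $i$ and $t$.

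The next condition says that wear is irreversible. It is assumed only where stated.

**Condition 2.5:** $P_{ij}(t)=0$ for $j<i$.

Let $J_1(d)$ be the long-run average cost of policy $d$. For $0<\alpha<1$, let $J_\alpha(d)$ be the infinite-horizon expected discounted cost from $(0,0)$, plus the price $B_0(0)$ of the first system. Write $J_\alpha^*$ for the minimum over all policies. By Theorems 1 and 2 of [2], Conditions 2.1–2.4 ensure that a CLP attains $J_\alpha^*$ for every $0<\alpha\le1$.

A CLP $d$ is given by a decreasing integer function $i_d(t)$, with $i_d(0)=N$ and $i_d(t)=0$ for $t\ge T^*$. It replaces at $(i,t)$ exactly when $i\ge i_d(t)$.

Let $X_t$ be the state at age $t$ of a system that is never replaced. To define it for all $t$, we make $N$ absorbing and put $P_{ij}(t)=P_{ij}(T^*)$ for $t>T^*$. This affects neither the conditions nor the cost of any policy. The life of a system under $d$, its survival function, and its mean are

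$$\tau_d=\min\{t\ge1:X_t\ge i_d(t)\},\qquad S_d(t)=P(\tau_d>t),\qquad \mu_d=\sum_{t\ge0}S_d(t).$$

We also put $\mu_d^\alpha=\sum_{t\ge0}\alpha^tS_d(t)$.

For $1\le i\le N$ and $1\le s\le T^*$, the *rectangular* policy $[i,s]$ has limit $i$ at ages $1\le t<s$ and limit $0$ from age $s$ on. This is the "whichever comes first" rule. More generally, a *$k$-step* CLP is one whose limit takes at most $k$ distinct positive values at ages $t\ge1$. We write $g\preceq d$ if $i_g(t)\le i_d(t)$ for all $t$.

LEMMA 1: *Assume Conditions 2.1 and 2.4. If $g\preceq d$ are CLPs and $0<\alpha\le1$, then*

$$J_\alpha(g)\le\frac{\mu_d^\alpha}{\mu_g^\alpha}\,J_\alpha(d).$$

PROOF: Put $b=B_0(0)$ and, with $\tau=\tau_d$,

$$K_d=b+\sum_{t<\tau}\alpha^tR_{X_t}(t)+\alpha^\tau\big(B_{X_\tau}(\tau)-b\big).$$

For $\alpha<1$, conditioning on the first replacement gives $J_\alpha(d)=EK_d+J_\alpha(d)E\alpha^\tau$. Together with the renewal reward theorem, this yields

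$$J_1(d)=\frac{EK_d}{\mu_d},\qquad J_\alpha(d)=\frac{EK_d}{(1-\alpha)\mu_d^\alpha}\quad(\alpha<1).\tag{1}$$

It suffices to show that $K_g\le K_d$ on every path. They are equal when $\tau_g=\tau_d$, so suppose $\tau_g<\tau_d$. Conditions 2.1 and 2.4 give

$$0\le B_i(t)-b\le R_i(t)-R_0(0)\le R_i(t).$$

Hence the last term of $K_g$ is at most the operating cost charged in $K_d$ at age $\tau_g$. The earlier terms agree, and the later terms of $K_d$ are nonnegative. ■

Note that $\mu_d^\alpha$ is the ordinary mean life under $d$ for the transition probabilities

$$\alpha P_{ij}(t)+(1-\alpha)\mathbf 1\{j=N\}.\tag{2}$$

These satisfy Condition 2.3 or 2.5 whenever the original ones do. Thus, for either criterion, we need only find a simple policy $g\preceq d$ that retains a large share of the mean life of $d$.

## 3. A FAILURE RATE INEQUALITY

Only Condition 2.3 is used in this section. We install a new system at every integer time and drive all the systems by the same random numbers. Let $U_n$, $n\in\mathbb Z$, be independent and uniform on $(0,1)$, and put

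$$f_t(i,u)=\min\Big\{k:\sum_{j\le k}P_{ij}(t)\ge u\Big\}.$$

*System $n$* is defined by $X_0^n=0$ and $X_t^n=f_t(X_{t-1}^n,U_{n+t})$. Each system has the law of $X$, and their joint law is invariant under shifts of $n$.

LEMMA 2: *At any given time, an older system is in at least as bad a state as a younger one:*

$$X_t^{n+r}\le X_{t+r}^n\qquad(r,t\ge0).$$

PROOF: This holds for $t=0$. The two sides are updated with the same variable $U_{n+r+t}$, and $f_t(i,u)$ increases in $i$ and $t$ by Condition 2.3. The result follows by induction on $t$. ■

For $i\ge1$, let $\sigma_i$ be the first age at which $X_t\ge i$. Define

$$G_i(t)=P(\sigma_i>t),\qquad m_i(s)=\sum_{t=0}^{s-1}G_i(t),\qquad \kappa_i(s)=\frac{1-G_i(s)}{m_i(s)}\quad(s\ge1).$$

Then $m_i(s)$ is the mean life under $[i,s]$, and $\kappa_i(s)\in[0,1]$ is the long-run rate at which that policy meets its state limit.

THEOREM 1: *Assume Condition 2.3. Let $d$ be a CLP, let $s\ge1$, and suppose $i=i_d(s)\ge1$. Then*

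$$S_d(s-1)-S_d(s)\ge\kappa_i(s)\,S_d(s-1).\tag{3}$$

PROOF: Define the events

$$H_n=\{X_t^n<i_d(t)\text{ for }1\le t\le s\},\qquad F=\{X_t^0<i_d(t)\text{ for }1\le t\le s-1\}.$$

Clearly $H_0\subset F$. Also $H_{-1}\subset F$, since on $H_{-1}$, for $t\le s-1$,

$$X_t^0\le X_{t+1}^{-1}<i_d(t+1)\le i_d(t).$$

The event $D=F\setminus H_{-1}$ therefore has probability $S_d(s-1)-S_d(s)$. It is determined by $U_0,\ldots,U_{s-1}$.

Let $W_n=H_0\cap\cdots\cap H_{n-1}$, with $W_0$ the whole space, and let $p_n=P(F\cap W_n)$. By shift invariance,

$$p_{n+1}=P(H_0\cap\cdots\cap H_n)=P(H_{-1}\cap W_n).$$

Consequently,

$$p_n-p_{n+1}=P(D\cap W_n).\tag{4}$$

We may assume $\kappa_i(s)>0$. For $j=0,1,\ldots$, let trial $j$ consist of the first $s$ transitions of system $n_j=s-1+js$. The trials use disjoint blocks of $U_s,U_{s+1},\ldots$, so they are independent of one another and of $D$.

Let $j$ be the first trial that reaches a state $\ge i$, let $r\in\{1,\ldots,s\}$ be the age at which it first does so, and put $Z=js+r$. Since $P(Z>ls+t)=G_i(s)^lG_i(t)$ for $l\ge0$ and $0\le t<s$, we have $EZ=1/\kappa_i(s)$.

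Suppose $Z=z$. Then $n_j=(z-1)+(s-r)$, and Lemma 2 gives

$$X_s^{z-1}\ge X_r^{n_j}\ge i=i_d(s).$$

Thus $H_{z-1}$ fails. It follows that $W_n\subset\{Z>n\}$, and in particular $p_n\to0$. Summing (4) and using the independence of $D$ and $Z$, we obtain

$$S_d(s-1)=p_0\le P(D)\sum_{n\ge0}P(Z>n)=\frac{P(D)}{\kappa_i(s)}.\qquad ■$$

Identity (4) is the device behind Kac's recurrence formula [6]. Intuitively, the systems that reach age $s$ come in runs of consecutive installation times, and the failure rate at age $s$ is the reciprocal of the mean run length. A run must end once a younger system reaches the state limit.

COROLLARY 1: *Under Condition 2.3, $\kappa_i(s)$ increases in $s$.*

PROOF: Fix $s\ge2$. Enlarging $T^*$ does not change $X$, so assume $T^*>s$. Applying (3) to $[i,T^*]$ gives

$$\kappa_i(s)m_i(s)-\kappa_i(s-1)m_i(s-1)=G_i(s-1)-G_i(s)\ge\kappa_i(s)G_i(s-1).$$

Since $m_i(s)=m_i(s-1)+G_i(s-1)$, the result follows. ■

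In reliability terms, $\sigma_i$ has a decreasing mean time to failure under age replacement. This property lies between IFRA and new better than used in expectation (see Klefsjö [8], and Barlow and Proschan [1] for the mean time to failure). For stationary chains with increasing paths, Corollary 1 is therefore a consequence of [3].

In general it cannot be strengthened to IFRA. Take $N=2$, $P_{00}=P_{10}=\delta$, and $P_{01}=P_{12}=1-\delta$. Then $G_2(2)\le2\delta$ and $G_2(3)\ge\delta(1-\delta)$, so $G_2(3)^{1/3}>G_2(2)^{1/2}$ for small $\delta$.

## 4. THE COST OF RECTANGULAR POLICIES

The function

$$\psi(p)=\frac{-\ln(1-p)}{p}=\sum_{n\ge1}\frac{p^{n-1}}{n}$$

increases strictly from $1$ to $\infty$ on $(0,1)$. Put $\theta(x)=0$ for $0\le x\le1$ and $\theta(x)=\psi^{-1}(x)$ for $x>1$, so that

$$1-\theta(x)=e^{-x\theta(x)}.\tag{5}$$

Our two constants are

$$\int_0^\infty(1-\theta(x))\,dx=\int_0^1\psi(p)\,dp=\frac{\pi^2}{6}\tag{6}$$

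and

$$\rho=\int_0^\infty\exp\Big(-\int_0^x\theta(y)\,dy\Big)dx.\tag{7}$$

Substituting $x=\psi(p)$ and writing $\mathrm{Li}_2(p)=\sum_{n\ge1}p^n/n^2$, we get

$$\rho=1+\int_0^1e^{\mathrm{Li}_2(p)}\,\frac{p+(1-p)\ln(1-p)}{p^2}\,dp\approx2.476.$$

LEMMA 3: *Assume Condition 2.3. Let $i,s\ge1$, let $L\ge m_i(s+1)$, and put $x=(s+1)/L$. Then*

$$G_i(s)\le1-\theta(x),\qquad 1-\kappa_i(s)\le e^{-\theta(x)/L}.$$

PROOF: Let $q=1-\kappa_i(s)$ and $m_i(0)=0$. By Corollary 1,

$$G_i(t)\ge1-(1-q)m_i(t)\qquad(0\le t\le s),$$

with equality at $t=s$. Hence $m_i(t+1)\ge1+qm_i(t)$ in this range, so $m_i(t)\ge\sum_{u<t}q^u$ for $t\le s+1$. Therefore

$$G_i(s)\le q^s,\qquad L\ge\sum_{u=0}^sq^u.\tag{8}$$

Both assertions are immediate if $x\le1$ or $q=0$. Otherwise, (8) forces $0<q<1$. Put

$$I=\int_0^sq^u\,du=\frac{s}{\psi(1-q^s)}.$$

The sum in (8) equals the trapezoidal sum for $I$ with unit spacing, plus $(1+q^s)/2$. By convexity, these two terms are at least $I$ and $I/s$, respectively. Thus $L\ge(s+1)/\psi(1-q^s)$, which means that $q^s\le1-\theta(x)$. This proves the first assertion. By (5), it also gives $q^s\le e^{-(s+1)\theta(x)/L}$, which implies the second. ■

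THEOREM 2: *Assume Conditions 2.1–2.4 and let $0<\alpha\le1$. For every CLP $d$ there is a rectangular policy $g\preceq d$ with $J_\alpha(g)\le\rho J_\alpha(d)$. In particular,*

$$\min_{i,s}J_\alpha([i,s])\le\rho J_\alpha^*.$$

*If Condition 2.5 also holds, $\rho$ may be replaced by $\pi^2/6$.*

PROOF: Let $L\ge1$ be the largest mean life of a rectangular policy $g\preceq d$. By Lemma 1 and (2), it suffices to prove that $\mu_d\le\rho L$ under Condition 2.3, and that $\mu_d\le\pi^2L/6$ under Conditions 2.3 and 2.5.

Let $s\ge1$ and suppose $i=i_d(s)\ge1$. Then $[i,s+1]\preceq d$, so $m_i(s+1)\le L$. Theorem 1, Lemma 3, and the monotonicity of $\theta$ give

$$S_d(s)\le S_d(s-1)\,e^{-\theta((s+1)/L)/L}\le S_d(s-1)\exp\Big(-\int_{s/L}^{(s+1)/L}\theta(y)\,dy\Big).$$

If $i_d(s)=0$, the same holds because $S_d(s)=0$. Since $\theta$ vanishes on $[0,1/L]$, iteration yields

$$\mu_d\le\sum_{s\ge0}\exp\Big(-\int_0^{(s+1)/L}\theta(y)\,dy\Big)\le\rho L.$$

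The last step uses the fact that the integrand in (7) is decreasing.

Under Condition 2.5 the paths of $X$ increase. For $s\ge1$ and $i=i_d(s)\ge1$, Lemma 3 then gives

$$S_d(s)\le P(X_s<i)=G_i(s)\le1-\theta\big((s+1)/L\big).$$

This bound on $S_d(s)$ also holds when $s=0$ or $i_d(s)=0$. Summing and using (6), we get $\mu_d\le\pi^2L/6$. ■

The proof identifies the policy to use: among the rectangles that fit under the staircase, take the one with the largest $\mu^\alpha$. Once the staircase is known, this choice requires no cost data.

For a particular system, Lemma 1 may give a much better bound. In the example of [2, Section 4], $\alpha=0.9$ and the optimal limits at ages $0,\ldots,4$ are $4,2,2,1,0$. The rectangle $[2,3]$ has $\mu^\alpha\approx2.0259$, while the optimal policy has $\mu^\alpha\approx2.0263$. The rectangle is therefore within 0.02% of $J_\alpha^*$.

## 5. SHARPNESS OF THE BOUNDS

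Both constants are approached by one family of shock models. Fix numbers

$$1\ge\lambda_1>\cdots>\lambda_N>0,\qquad c_1>\cdots>c_N>c_{N+1}=0,$$

and let $n$ be a large integer. The shocks $Y_t\in\{0,\ldots,N\}$ are independent, with $P(Y_t\ge i)=\lambda_i/n$ for $i\ge1$. In each period, independently of everything else, a working system *recovers* with probability $\eta$, in which case $X_t=Y_t$. Otherwise $X_t=\max(X_{t-1},Y_t)$. We take either $\eta=0$ or $\eta=n^{-1/2}$, and set

$$T^*=\lceil nc_1\rceil,\qquad B_i(t)=1,\qquad R_i(t)=\mathbf 1\{t\ge nc_{i+1}\}.\tag{9}$$

Conditions 2.1–2.4 hold, and Condition 2.5 holds when $\eta=0$.

Let $d_n$ be the CLP that replaces exactly when $R_i(t)=1$. Its limit is $i$ for $nc_{i+1}\le t<nc_i$. A cycle costs exactly $1$ under $d_n$, and at least $1$ under any CLP $g$. Hence

$$J_1^*\le\frac1{\mu_{d_n}},\qquad \frac{J_1(g)}{J_1^*}\ge\frac{\mu_{d_n}}{\mu_g}.\tag{10}$$

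Put $\lambda(x)=\lambda_i$ for $c_{i+1}\le x<c_i$.

LEMMA 4: *As $n\to\infty$,*

$$\frac{\mu_{d_n}}n\longrightarrow\begin{cases}\displaystyle\int_0^{c_1}e^{-x\lambda(x)}\,dx,&\eta=0,\\[3mm]\displaystyle\int_0^{c_1}\exp\Big(-\int_0^x\lambda(y)\,dy\Big)dx,&\eta=n^{-1/2}.\end{cases}\tag{11}$$

PROOF: If $\eta=0$, the system survives age $t$ exactly when all of the first $t$ shocks are below $i_{d_n}(t)$. For $t<T^*$ this has probability $(1-\lambda(t/n)/n)^t$, and bounded convergence gives the first limit.

If $\eta=n^{-1/2}$, let $\tau'$ be the first age $t\ge1$ with $Y_t\ge i_{d_n}(t)$. For $t<T^*$,

$$P(\tau'>t)=\prod_{u=1}^t\big(1-\lambda(u/n)/n\big),$$

so $E\tau'/n$ has the second limit. The times $\tau_{d_n}$ and $\tau'$ can differ only if $0<X_{t-1}<N$ at one of the at most $N$ ages $t$ where the limit drops. This requires an earlier shock with no recovery since. For a given $t$, its probability is at most

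$$\frac{\lambda_1}{n}\sum_{u\ge0}(1-\eta)^u\le n^{-1/2}.$$

Both times are at most $T^*$, so their means differ by $o(n)$. ■

We must also consider policies that do not fit under $d_n$. For a CLP $g$, let $s_i(g)=\min\{t\ge1:i_g(t)<i\}$.

LEMMA 5: *If $g_n$ are CLPs for which $nJ_1(g_n)$ is bounded, then $\limsup s_i(g_n)/n\le c_i$ for $i=1,\ldots,N$.*

PROOF: For $i=1$, use $s_1(g_n)\le T^*$. Let $i\ge2$, and suppose that $s_i(g_n)\ge n(c_i+2\varepsilon)$ along a subsequence, for some $\varepsilon>0$. Fix an integer $M$ and consider the event that:

- exactly one of $Y_1,\ldots,Y_{T^*}$ is nonzero;
- this shock equals $i-1$ and occurs at an age in $[nc_i,n(c_i+\varepsilon)]$;
- there is no recovery in the next $M$ periods.

Its probability tends to $\varepsilon(\lambda_{i-1}-\lambda_i)e^{-\lambda_1c_1}$, which is positive and independent of $M$. On this event, for large $n$ in the subsequence, $g_n$ operates for at least $M$ periods in state $i-1$ at unit cost. As $M$ is arbitrary, the expected cycle cost is unbounded. But that cost equals $J_1(g_n)\mu_{g_n}\le J_1(g_n)T^*$, which is bounded. ■

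THEOREM 3: *The supremum of $\min_{i,s}J_1([i,s])/J_1^*$, over all models with $J_1^*>0$ that satisfy Conditions 2.1–2.4, is $\rho$. Over those that also satisfy Condition 2.5, it is $\pi^2/6$. Both suprema are unchanged if the transition probabilities are required to be independent of age and the replacement cost to be constant.*

PROOF: The upper bounds are Theorem 2. For the lower bounds, take

$$\lambda_i=1-\frac{i}{N+1},\qquad c_i=\psi(\lambda_i).$$

Let $g_n$ be a best rectangular policy. By Theorem 2, (10), and (11), $nJ_1(g_n)$ is bounded. Along any subsequence on which $g_n=[i,s_n]$ with $i$ fixed, Lemma 5 gives $\limsup s_n/n\le c_i$.

With or without recoveries, $\sigma_i$ is the time of the first shock of size at least $i$. Along this subsequence, therefore,

$$\limsup\frac{\mu_{g_n}}n=\limsup\frac{1-(1-\lambda_i/n)^{s_n}}{\lambda_i}\le\frac{1-e^{-\lambda_ic_i}}{\lambda_i}=1.$$

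By (10), $\liminf J_1(g_n)/J_1^*$ is at least the corresponding integral in (11).

Now let $N\to\infty$. Then $c_1\to\infty$, and $0\le\lambda(x)-\theta(x)\le1/(N+1)$ on $[0,c_1)$. By dominated convergence and (5)–(7), the two integrals tend to $\pi^2/6$ and $\rho$. ■

The choice of $c_i$ makes all maximal rectangles under the staircase equally good in the limit. Equal-revenue distributions play the same role in comparisons of simple and optimal auctions (see Hartline and Roughgarden [5]).

For a fixed model, (1) gives $(1-\alpha)J_\alpha(d)\to J_1(d)$ as $\alpha\to1$, for each of the finitely many CLPs. Hence no smaller constants hold uniformly over all discount factors.

Two examples show what the bounds depend on.

**Both limits are needed.** Take the shock model with $N=2$, $\eta=0$, $(\lambda_1,\lambda_2)=(1,1/2)$, and $(c_1,c_2)=(1,\varepsilon)$, but with $T^*=2n$. The policy $[1,n]$ has $nJ_1\to1/(1-e^{-1})$.

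A pure state rule $[i,T^*]$ pays operating cost $n$ when no shock occurs, an event whose probability tends to $e^{-2}$. It therefore has $nJ_1\to\infty$. For pure age rules $[2,s_n]$, the argument of Lemma 5 gives $\liminf nJ_1\ge1/\varepsilon$. Thus even the better of the two pure rules may be arbitrarily far from optimal.

**The age part of Condition 2.3 is needed.** Use (9) with $c_i=2^{N-i}$. Let there be a single shock, at age $1$, with $P(X_1<i)=2^{i-N}$ for $1\le i\le N$. The state then stays fixed until the system fails at age $T^*$. Conditions 2.1–2.5 all hold, except for monotonicity in $t$ in Condition 2.3.

Here $\mu_{d_n}\ge n\sum_i(c_i-c_{i+1})2^{i-N}\ge nN/2$. With $y=\max(s-nc_i,0)$, the policy $[i,s]$ has expected cycle cost at least $1+2^{-N}y$ and mean life at most $1+n+y$. For $n\ge2^N$, its average cost is at least $1/(n+1)$. The ratio to the optimum is then at least $Nn/(2n+2)$, which is unbounded in $N$.

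## 6. CONTROL LIMITS WITH SEVERAL STEPS

We now determine how quickly the worst-case loss disappears as steps are added.

THEOREM 4:

1. *Under Conditions 2.1–2.4, for every $k\ge5$ and $0<\alpha\le1$, some $k$-step CLP $g$ satisfies*
$$J_\alpha(g)\le\Big(1+\frac4{k-4}\Big)J_\alpha^*.$$
2. *For every $k\ge1$, there is a model satisfying Conditions 2.1–2.5, with $J_1^*>0$, in which every $k$-step CLP $g$ satisfies*
$$J_1(g)\ge\Big(1+\frac1{44k}\Big)J_1^*.$$

PROOF: *Part 1.* By Lemma 1 and (2), it suffices to show, under Condition 2.3, that every CLP $d$ admits a $k$-step CLP $g\preceq d$ with $\mu_g\ge(1-4/k)\mu_d$. Write $\mu=\mu_d$. For real $x\ge0$, let $S(x)=P(\tau_d>x)$ and $A(x)=\int_x^\infty S(y)\,dy$.

We first bound the tail. If system $0$ survives age $t+u$ under $d$, then system $t$ survives age $u$, by Lemma 2 and the monotonicity of $i_d$. System $t$ is independent of $U_1,\ldots,U_t$, so $S(t+u)\le S(t)S(u)$ for integers $t,u\ge0$. Summing over $u$ gives

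$$A(x)\le A(\lfloor x\rfloor)\le\mu S(x).$$

Since $A'=-S$ almost everywhere and $A(0)=\mu$, we obtain $A(x)\le\mu e^{-x/\mu}$.

For $j=1,\ldots,k$, put

$$\Delta_j=\frac{2\mu}{k+1-j},\qquad x_j=\Delta_1+\cdots+\Delta_j,$$

and let $x_0=0$ and $x_{k+1}=\infty$. Since $x_j\ge2\mu\ln\frac{k+1}{k+1-j}$,

$$A(x_j)\le\mu\Big(\frac{k+1-j}{k+1}\Big)^2.\tag{12}$$

For integers $t\ge1$, define $i_g(t)=i_d(\lfloor x_j\rfloor)$ if $x_{j-1}\le t<x_j$ with $j\le k$, and $i_g(t)=0$ if $t\ge x_k$. This is a $k$-step CLP with $g\preceq d$.

Fix $j\le k$ and $x\in[x_{j-1},x_j)$, and let $r=\lfloor\Delta_j\rfloor$. The block lengths increase, so $i_g(t)\ge i_d(t+r)$ for all integers $1\le t\le x$. By Lemma 2, if system $0$ survives age $\lfloor x\rfloor+r$ under $d$, then system $r$ survives age $\lfloor x\rfloor$ under $g$. Hence $P(\tau_g>x)\ge S(x+\Delta_j)$.

Integrating, and using that $S$ decreases, we get

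$$\mu_g\ge\sum_{j=1}^k\int_{x_j}^{x_j+\Delta_j}S(x)\,dx\ge\sum_{j=1}^{k-1}\frac{\Delta_j}{\Delta_{j+1}}\big[A(x_j)-A(x_{j+1})\big].$$

Now $\Delta_j/\Delta_{j+1}=1-1/(k+1-j)$ and $\mu\le x_1+A(x_1)$. Summation by parts and (12) give

$$\begin{aligned}\mu-\mu_g&\le x_1+\sum_{j=1}^k\frac{A(x_j)-A(x_{j+1})}{k+1-j}\\&=\frac{2\mu}k+\frac{A(x_1)}k+\sum_{j=2}^k\frac{A(x_j)}{(k+1-j)(k+2-j)}\\&\le\frac{3\mu}k+\frac{(k-1)\mu}{(k+1)^2}\le\frac{4\mu}k.\end{aligned}$$

*Part 2.* Use the shock model with $\eta=0$, $N=2k$, and $\lambda_i=c_i=(N+1-i)/N$. Its paths increase, so for any CLP $g$,

$$\mu_g=\sum_{t\ge0}P\big(X_t<i_g(t)\big)=\sum_{i=1}^N\ \sum_{t<s_i(g)}P(X_t=i-1).$$

Let $g_n$ be a best $k$-step CLP. As before, $nJ_1(g_n)$ is bounded. Pass to a subsequence on which the set of values taken by $i_{g_n}$ at positive ages is fixed, and $s_i(g_n)/n\to y_i$ for all $i$. By Lemma 5, $y_i\le c_i$. Moreover,

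$$\frac{\mu_{g_n}}n\to\sum_{i=1}^N\int_0^{y_i}w_i(x)\,dx,$$

where $w_1(x)=e^{-\lambda_1x}$ and $w_i(x)=e^{-\lambda_ix}-e^{-\lambda_{i-1}x}$ for $i\ge2$. The same formula holds for $d_n$, with $c_i$ in place of $y_i$. On $[0,1]$, every $w_i(x)$ is at least $x/(eN)$.

At least $k$ of the values $1,\ldots,N$ are not taken by $i_{g_n}$ at positive ages. For each such value $i$, we have $s_i(g_n)=s_{i+1}(g_n)$, and so $y_i\le c_{i+1}$ (note that $s_{N+1}=1$). The corresponding intervals $[c_{i+1},c_i)$ are disjoint and have total length at least $1/2$. Therefore

$$\lim\frac{\mu_{d_n}-\mu_{g_n}}n\ge\frac1{eN}\int_0^{1/2}x\,dx=\frac1{16ek}.$$

Since $\mu_{g_n}\le T^*=n$ and $16e<44$, (10) gives the assertion for all large $n$ in the subsequence. ■

## 7. CONCLUSIONS

In the replacement-only model of Benyamini and Yechiali, with nonnegative costs and a finite life span, the conditions that make an age-dependent CLP optimal also limit the value of its fine structure. For the average cost, one state limit and one age limit lose a worst-case factor of exactly $\rho\approx2.476$, and exactly $\pi^2/6$ when wear is irreversible. In the worst case, the number of steps needed for a relative loss of $\varepsilon$ is of order $1/\varepsilon$.

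The exact worst-case ratio for a fixed $k\ge2$ remains open, as does the exact ratio for a fixed discount factor $\alpha<1$. Our proofs do not cover the repair–replacement model, because a repair can reverse the ordering of systems in Lemma 2.
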